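# THE SMOOTHED NUMBER OF PARETO ACTIVE SETS IN CALM MULTIOBJECTIVE PROGRAMS WITH CONVEX OBJECTIVES AND AFFINE VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the active sets that occur on the Pareto set of a program with $l$ convex objectives and an affine variational inequality constraint, written as a complementarity system with $N$ inequalities. The right-hand sides and the linear terms of the objectives receive Gaussian perturbations of size $\sigma$. Let $P$ bound the dimensions, the scale of the data, $1/\sigma$, and a modulus of calmness or metric subregularity. We prove that the expected count is at most $P^{O(l(1+\log N/\log\log P))}$. For fixed $l\ge2$ and $2^{-N^{1/8}}\le\sigma\le N^{-35}$, the exponent is optimal up to a constant factor, even for linear objectives and strongly monotone variational inequalities. The count is thus quasi-polynomial but, unlike in multiobjective 0–1 programming, not polynomial. Examples show that neither calmness nor convexity can be omitted.

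**Key words:** *parameterized variational inequalities, multiobjective program, active set, metric subregularity, smoothed analysis*

**Mathematics Subject Classification:** *90C29, 90C31, 90C33, 68Q87*

## 1 Introduction

The subject of this paper is the problem

$$\text{(MP-PVI)}\qquad \min\ \varphi(x,y)\quad\text{s.t.}\quad (x,y)\in X,\quad y\in\Omega,\quad \langle F(x,y),y-z\rangle\le0\ \ \forall z\in\Omega .$$

Here $X\subset\mathbb R^n\times\mathbb R^m$ is closed and convex, $\varphi=(\varphi_1,\dots,\varphi_l)$ has convex components, $F(x,y)=F_1x+F_2y-r$ is affine, and $\Omega=\{y\mid y\ge p\}$. The variational inequality is equivalent to $0\le y-p\perp F(x,y)\ge0$. With $w=(x,y)$ and $b=(p,r)$, the problem is therefore a special case of

$$\text{(MP-CC)}\qquad \min\ \varphi(w)\quad\text{s.t.}\quad w\in X,\quad s:=Aw-b\ge0,\quad s_js_{j'}=0\ \ \forall\{j,j'\}\in\mathcal M,$$

where $A\in\mathbb R^{N\times d}$ and $\mathcal M$ is a family of disjoint pairs of indices. The KKT reformulation for a general polyhedral $\Omega$ also has this form. In that case the multipliers are part of $w$, so the bounds and perturbations below concern them too.

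Necessary optimality conditions for multiobjective problems of this type were given by Ye and Zhu [20] and by Pang et al. [16]. Meng, Xiao and Ren [13] stated directional conditions under metric subregularity, following the approach of Gfrerer [8]; see also [9]. Such conditions amount to a case distinction over index sets, as the example in [13] shows. With one objective, only the case that holds at the solution matters. With several objectives, a description of the Pareto set needs one system for each active set occurring on it, and there can be exponentially many. For instance, if $0\le y_j\perp 1-y_j\ge0$ and the objectives are $\pm\sum_j2^{-j}y_j$, all $2^m$ feasible points are Pareto solutions. We ask how many cases survive a small random perturbation of the data. Genericity theorems such as [18] give no such count.

Questions of this kind belong to smoothed analysis [19]. Polynomial bounds are known for the shadow paths of linear programs [1, 11, 19]. They are also known for the number of Pareto solutions of bounded integer programs with a fixed number of objectives [2, 3, 5, 14, 17]. The first group of results uses convexity of the feasible set, and the second uses that distinct solutions are at distance at least one. Complementarity constraints have neither property. To our knowledge, no subexponential bound has been published for them.

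We obtain the following results, with $P$ as in the abstract.

- The expected number of active sets of weak Pareto solutions that are calm with modulus $P$ is at most $P^{O(l(1+\log N/\log\log P))}$ (Theorem 3.3). This covers all weak Pareto solutions under an error bound with modulus $P$, or under strong monotonicity with modulus $1/P$ (Corollary 3.4).
- For fixed $l\ge2$ and $2^{-N^{1/8}}\le\sigma\le N^{-35}$, strongly monotone problems with linear objectives attain this exponent up to a constant factor (Theorem 4.3). In particular, for $\sigma=1/P=N^{-35}$ the largest expected count is
$$\exp\big(\Theta(\log^2N/\log\log N)\big).$$
- Without calmness, the expected count can be $2^{\Omega(\sqrt N)}$ for eight linear objectives. For two nonconvex Lipschitz objectives, all $2^N$ active sets can occur (Examples 4.5 and 4.6).

Section 2 introduces the perturbation model and the regularity notions. Section 3 proves the upper estimate. Section 4 contains the lower estimate and the examples, and Section 5 concludes.

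## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and $a^\pm=\max\{\pm a,0\}$. The norm $\|\cdot\|$ is Euclidean, $\mathbf d$ denotes distance, and $\log$ is the natural logarithm. A *$\tau$-minimizer* of a function on a set is a point of the set whose value is within $\tau$ of the infimum. A standard Gaussian vector $g$ of dimension at most $P$ satisfies

$$\Pr(\|g\|>3\sqrt P)\le e^{-2P}.\tag{2.1}$$

Throughout, $N\ge2$ and the rows of $A$ have norm at most one.

**Definition 2.1 (Perturbed problem).** Let $\bar b\in\mathbb R^N$ and $0<\sigma\le1$. The perturbed problem is (MP-CC) with $b\sim\mathcal N(\bar b,\sigma^2I)$ and objectives
$$f_k(w)=\varphi_k(w)+\langle c_k,w\rangle,\qquad c_k\sim\mathcal N(0,\sigma^2I),$$
where $b,c_1,\dots,c_l$ are independent. Its feasible set is $S(b)$. The *active set* of $w\in S(b)$ is $\{j\mid s_j=0\}$.

A feasible point $w$ is a *weak Pareto solution* if no feasible point is strictly better in every objective. For $t\in\mathbb R^l$ we use the scalarization [10]
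$$\phi_t(w)=\max_k\,(f_k(w)-t_k).$$
Thus $w$ is a weak Pareto solution exactly when it minimizes $\phi_{f(w)}$ on $S(b)$. The constraint residual is
$$\operatorname{res}_b(w)=\sum_{\{j,j'\}\in\mathcal M}|\min\{s_j,s_{j'}\}|+\sum_{j\text{ unpaired}}s_j^- .$$
It satisfies $|\operatorname{res}_b-\operatorname{res}_{b'}|\le\|b-b'\|_1$.

**Definition 2.2 (Calmness and error bound).**

(i) A point $w\in S(b)$ is a *$\Lambda$-calm weak Pareto solution* if $\phi_{f(w)}+\Lambda\operatorname{res}_b\ge0$ on $X$.

(ii) The *error bound with modulus $\kappa$* holds if $\mathbf d(w,S(b))\le\kappa\operatorname{res}_b(w)$ for all $w\in X$.

The error bound is metric subregularity of the constraint system with one modulus on all of $X$. It implies calmness by Clarke's exact penalty argument [6].

**Lemma 2.3.** *If the error bound holds with modulus $\kappa$ and every $f_k$ is $L$-Lipschitz on $X$, then every weak Pareto solution is $L\kappa$-calm.*

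*Proof.* The function $\phi_{f(w)}$ is $L$-Lipschitz and nonnegative on $S(b)$. Hence $\phi_{f(w)}\ge-L\,\mathbf d(\cdot,S(b))\ge-L\kappa\operatorname{res}_b$ on $X$. □

We also use the following fact [7, Theorem 2.3.3]. If $\langle F_2v,v\rangle\ge\mu\|v\|^2$ for all $v$, with $\mu>0$, then the variational inequality has a unique solution $y(x)$, and

$$\|y-y(x)\|\le\mu^{-1}(1+\|F_2\|)\,\|\min\{y-p,F(x,y)\}\|\qquad\forall y.\tag{2.2}$$

## 3 Upper estimate for the number of Pareto active sets

We first show that a randomly tilted function has few well separated approximate minimizers.

Let $H$ be a positive integer. A *cube* is a pair $(J,\theta)$ with $J\subset[N]$ and $\theta\in\{0,\dots,H-1\}^J$. A set $V\subset[0,H]^N$ *shatters* this cube if, for every $J'\subset J$, some $v\in V$ satisfies $v_j\ge\theta_j+1$ on $J'$ and $v_j\le\theta_j$ on $J\setminus J'$. Every nonempty set shatters the cube with $J=\emptyset$. The next lemma adapts the splitting argument of Mendelson and Vershynin [12].

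**Lemma 3.1.** *Let $V\subset[0,H]^N$ be finite and nonempty, and suppose that $\|v-v'\|_\infty\ge6N$ for distinct $v,v'\in V$. Then $V$ shatters at least $\sqrt{|V|}$ cubes.*

*Proof.* We use induction on $|V|$. The case $|V|=1$ is clear, so let $|V|\ge2$.

Two independent uniform elements $v,v'$ of $V$ differ with probability at least $1/2$. Hence $\Pr(|v_j-v_j'|\ge6N)\ge1/(2N)$ for some $j$. If $a$ is a median of $v_j$, then $\Pr(|v_j-a|\ge3N)\ge1/(4N)$. By symmetry we may assume $\Pr(v_j\ge a+3N)\ge1/(8N)$.

The interval $[a,a+3N]$ contains at least $2N$ intervals $(\theta,\theta+1)$ with integer $\theta$. One of them contains $v_j$ with probability at most $1/(2N)$. For this $\theta$, put $V_-=\{v\in V\mid v_j\le\theta\}$, $V_+=\{v\in V\mid v_j\ge\theta+1\}$ and $\pi_\pm=|V_\pm|/|V|$. Then $\pi_-\ge1/2$ and $\pi_+\ge1/(8N)$, and
$$(\sqrt{\pi_-}+\sqrt{\pi_+})^2\ge1-\frac1{2N}+\frac1{2\sqrt N}\ge1 .$$

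Every cube shattered by $V_-$ or by $V_+$ is shattered by $V$. A cube shattered by both cannot involve the coordinate $j$. Adding $j$ to it, with threshold $\theta$, gives a cube shattered by $V$ but by neither $V_-$ nor $V_+$. So $V$ shatters at least $\sqrt{|V_-|}+\sqrt{|V_+|}\ge\sqrt{|V|}$ cubes. □

This yields a continuous counterpart of the isolation lemma of [4, 15].

**Proposition 3.2.** *Let $Y$ be compact, and let $\psi:Y\to\mathbb R$ and $s:Y\to\mathbb R^N$ be continuous. Let $\gamma\sim\mathcal N(0,\beta^2I)$, let $\delta>0$, let $G$ be a positive integer, and assume*
$$\tau\le10^{-4}G^{-3}N^{-7}\beta\delta .$$
*Let $V(\gamma)$ consist of the projections onto $[0,G\delta]^N$ of the vectors $s(w)$, where $w$ is a $\tau$-minimizer of $\psi+\langle\gamma,s\rangle$ on $Y$. Then the largest size of a subset of $V(\gamma)$ with mutual $\ell_\infty$-distances at least $\delta$ has expectation at most $8$.*

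*Proof.* We may assume $Y\ne\emptyset$. Measure lengths in the unit $\varepsilon=\delta/(6N)$, so that $H=6NG$, and put $Q=NH$.

Fix a cube $(J,\theta)$ and the coordinates of $\gamma$ outside $J$. Suppose that two vectors $\gamma,\gamma'$ with these coordinates both lead to shattering of the cube. Choose a $\tau$-minimizer $w$ for $\gamma$ that lies on the upper side at those $j\in J$ with $\gamma_j>\gamma_j'$, and on the lower side at the other $j\in J$. Choose a $\tau$-minimizer $w'$ for $\gamma'$ with the opposite sides. Adding the two optimality inequalities gives
$$\varepsilon\|\gamma-\gamma'\|_1\le\langle\gamma-\gamma',s(w)-s(w')\rangle\le2\tau .$$
So the relevant values of $\gamma_J$ lie in a box with sides $2\tau/\varepsilon$. The cube is therefore shattered with probability at most $(\tau/(\varepsilon\beta))^{|J|}$.

There are at most $Q^k$ cubes with $|J|=k$. If $k$ is the largest size of a shattered cube, then at most $2Q^k$ cubes are shattered. By Lemma 3.1, every separated subset then has at most $4Q^{2k}$ elements. The assumption on $\tau$ gives $Q^3\tau/(\varepsilon\beta)\le1/2$, so the expectation is at most
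$$4\sum_{k\ge0}\big(Q^3\tau/(\varepsilon\beta)\big)^k\le8 .\qquad\square$$

**Theorem 3.3.** *Let $X$ be compact and convex, and let $\varphi_1,\dots,\varphi_l$ be convex and Lipschitz on $X$. Let $P\ge10$ be an upper bound for $N$, $d$, $l$, $1/\sigma$, $\max_X\|w\|$ and the Lipschitz constants. Let $\nu$ be the number of active sets of $P$-calm weak Pareto solutions of the perturbed problem. Then, with an absolute constant $C$,*

$$\mathbf E\,\nu\le P^{\,Cl\,(1+\log N/\log\log P)}.\tag{3.1}$$

*Proof.* **Step 1: choice of a scale.** Put
$$D=\lfloor\log_2P\rfloor,\qquad i_0=\lceil\log N/\log D\rceil,\qquad \eta_i=P^{-40i}.$$
For a feasible point, let $k_i$ be the number of indices with $0<s_j<\eta_i$. There is $i\in\{0,\dots,i_0\}$ such that

$$k_i\le Dk_{i+1},\tag{3.2}$$

since otherwise $k_{i_0}\ge1$ and $k_0>D^{i_0}\ge N$.

Fix $i$, and let $\nu_i$ count the active sets of $P$-calm weak Pareto solutions satisfying (3.2). Write
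$$\eta=\eta_i,\qquad\beta=P^{-21}\eta,\qquad\delta=\eta_{i+1}=P^{-19}\beta .$$
We will prove

$$\mathbf E\,\nu_i\le1+128\,(7P^2/\delta^2)^l .\tag{3.3}$$

Since $D\ge\log P$, summing (3.3) over $i\le i_0$ gives (3.1).

**Step 2: splitting the perturbation.** We can write
$$b=b'+\xi,\qquad c_k=c_k'+A^T(\gamma+\zeta)\quad(k=1,\dots,l),$$
where $b'$, $c'=(c_1',\dots,c_l')$, $\gamma$, $\xi$, $\zeta$ are independent Gaussian vectors with
$$\gamma\sim\mathcal N(0,P^{-6}I),\qquad\xi,\zeta\sim\mathcal N(0,\beta^2I).$$
Indeed, $\beta\le\sigma$ and $l\|A\|^2(P^{-6}+\beta^2)\le\sigma^2$, so the covariance matrices required for $b'$ and $c'$ are positive semidefinite. We call $(b',c',\gamma)$ the *coarse data*. A term common to all objectives passes through the scalarization:

$$\phi_t(w)=\phi_t'(w)+\langle\gamma+\zeta,Aw\rangle,\qquad\phi_t'(w):=\max_k\,(\varphi_k(w)+\langle c_k',w\rangle-t_k).\tag{3.4}$$

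Let $\mathcal G$ be the event that $\|\xi\|,\|\zeta\|\le3\beta\sqrt P$ and $\|c_k\|\le3\sqrt P$ for all $k$. By (2.1), its complement contributes at most $2^N(l+2)e^{-2P}\le1$ to $\mathbf E\,\nu_i$.

After adding constants to the objectives, we have $|f_k|\le3P^2$ on $X$ whenever $\mathcal G$ occurs. Let $t$ range over the grid $\delta^2\mathbb Z^l\cap[-3P^2,3P^2]^l$, which has at most $(7P^2/\delta^2)^l$ points.

**Step 3: a short list determined by the coarse data.** For a grid point $t$, put
$$\Psi_t=\phi_t'+P\operatorname{res}_{b'}+\langle\gamma,A\,\cdot\,\rangle,\qquad s'=Aw-b',\qquad\tau=P^4\beta .$$
Let $\mathcal L_t$ be a smallest family of subsets of $[N]$, with ties broken by a fixed order, such that every $\tau$-minimizer of $\Psi_t$ on $X$ has some $T\in\mathcal L_t$ with

$$\{j\mid s_j'\le\eta/4\}\subset T\subset\{j\mid s_j'<3\eta/4\}.\tag{3.5}$$

This family depends only on the coarse data.

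Apply Proposition 3.2 with $G=4$, separation $\eta/4$ and standard deviation $P^{-3}$. Its hypothesis holds because $\tau=P^{-17}\eta$. As $v$ runs through a maximal separated subset of $V(\gamma)$, the sets $\{j\mid v_j<\eta/2\}$ form a family with property (3.5). Hence

$$\mathbf E\,|\mathcal L_t|\le8.\tag{3.6}$$

Now suppose that $\mathcal G$ occurs, and let $w$ be a $P$-calm weak Pareto solution satisfying (3.2). Let $I$ be its active set and let $J=\{j\mid0<s_j<\delta\}$. Choose a grid point $t$ with $\|t-f(w)\|_\infty\le\delta^2$.

By calmness, $w$ is a $2\delta^2$-minimizer of $\phi_t+P\operatorname{res}_b$ on $X$. On $X$, this function differs from $\Psi_t$ by at most
$$\|\zeta\|\sqrt N\,P+P\|\xi\|_1\le6P^2\beta .$$
So $w$ is a $\tau$-minimizer of $\Psi_t$. Take $T\in\mathcal L_t$ as in (3.5). Since $s=s'-\xi$ and $\delta+\|\xi\|_\infty\le\eta/4$, we obtain $I\cup J\subset T\subset\{j\mid s_j<\eta\}$. Together with (3.2), this gives

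$$I\subset T,\qquad I\text{ meets every pair in }\mathcal M,\qquad J\subset T\setminus I,\qquad|T\setminus I|\le D|J|.\tag{3.7}$$

**Step 4: counting for one member of the list.** Condition on the coarse data, and fix $t$ and $T\in\mathcal L_t$. For $(I,J)$ satisfying (3.7), let $\pi(I,J)$ be the probability that $\mathcal G$ occurs and that some weak Pareto solution $w$ with $\|t-f(w)\|_\infty\le\delta^2$ has the index sets $I$ and $J$. In view of Step 3, (3.3) follows from

$$\sum_{I,J}\pi(I,J)\le16.\tag{3.8}$$

We may assume that $T$ meets every pair. Call $B\subset T$ a *branch* if it consists of exactly one element of each pair. For $B\subset I$, put
$$Y(B,I)=\{w\in X\mid s_j=0\ (j\in B),\ \ s_j\ge0\ (j\in I)\}.$$
This set is convex and depends on $b$ only through $b_I$.

Let $w$ be a weak Pareto solution with active set $I\supset B$. A neighborhood of $w$ in $Y(B,I)$ is feasible, so by convexity $w$ minimizes $\phi_{f(w)}$ on all of $Y(B,I)$. Consequently, on the event defining $\pi(I,J)$, the point $w$ is a $2\delta^2$-minimizer of $\phi_t$ on $Y(B,I)$.

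Put $G=2^{D+1}+2\le3P$. Consider the $2^{D|J|}$ vectors $v\in\mathbb R^N$ with
$$v_j\in\{2\delta,4\delta,6\delta,\dots,2^{D+1}\delta\}\ \text{ on }J,\qquad v_j=G\delta\ \text{ on }T\setminus(I\cup J),\qquad v_j=0\ \text{ elsewhere}.$$
Let $\mathcal E(B,I,J,v)$ be the event that $\phi_t$ has a $2\delta^2$-minimizer on $Y(B,I)$ with

$$s_j=0\ \text{ on }I,\qquad v_j<s_j<v_j+\delta\ \text{ on }J,\qquad s_j>G\delta\ \text{ on }T\setminus(I\cup J).\tag{3.9}$$

Replacing $\xi$ by $\xi-v$ changes neither $\phi_t$ nor $Y(B,I)$, and it increases $s$ by $v$. It therefore maps the event defining $\pi(I,J)$ into $\mathcal E(B,I,J,v)$. Since $\|\xi\|\le3\beta\sqrt P$ and $\|v\|\le3P^{3/2}\delta$, this shift lowers the Gaussian density by a factor less than $2$. Summing over $v$ gives

$$2^{D|J|}\,\pi(I,J)\le2\sum_v\Pr\big(\mathcal E(B,I,J,v)\big).\tag{3.10}$$

Now fix $B$. Each point in (3.9) belongs to $Y(B,T)\subset Y(B,I)$, so it is a $2\delta^2$-minimizer of $\phi_t$ on $Y(B,T)$. Different triples $(I,J,v)$ give vectors $s$ whose projections onto $[0,G\delta]^N$ are at $\ell_\infty$-distance at least $\delta$.

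Condition on $\xi$ as well, and use (3.4) to apply Proposition 3.2 on $Y(B,T)$ with the tilt $\zeta$. Its hypothesis $2\delta^2\le10^{-4}G^{-3}N^{-7}\beta\delta$ holds because $\delta=P^{-19}\beta$. Hence the expected number of triples for which $\mathcal E(B,I,J,v)$ occurs is at most $8$. By (3.10),
$$\sum_{I\supset B,\ J}2^{D|J|}\,\pi(I,J)\le16\qquad\text{for every branch }B.$$

Finally, average this inequality over all branches. The pairs are disjoint and $I$ meets each of them. So the fraction of branches contained in $I$ is at least $2^{-|T\setminus I|}$, which is at least $2^{-D|J|}$ by (3.7). This proves (3.8). □

**Corollary 3.4.** *Let $\bar\nu$ be the number of active sets of all weak Pareto solutions of the perturbed problem.*

*(i) Under the assumptions of Theorem 3.3, let $\mathcal R$ be the event that the error bound holds with modulus $P$. Then $\mathbf E[\bar\nu\,\mathbf 1_{\mathcal R}]$ satisfies a bound of the form (3.1).*

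*(ii) In (MP-PVI), let $X=X_0\times\mathbb R^m$ with $X_0$ compact and convex, and let $F_2$ be strongly monotone with modulus $\mu$. Let $P\ge10$ bound $N$, $d$, $l$, $1/\sigma$, $1/\mu$, $\|\bar b\|$, $\max_{X_0}\|x\|$ and the Lipschitz constants of the convex objectives. Then $\mathbf E\,\bar\nu$ satisfies a bound of the form (3.1).*

*Proof.* By (2.1), the event that $\|b-\bar b\|>P$ or some $\|c_k\|>P$ contributes at most $1$ to either expectation. Outside this event the $f_k$ are $2P$-Lipschitz. Part (i) follows from Lemma 2.3 and Theorem 3.3 with $P^3$ in place of $P$.

In (ii), inequality (2.2) gives the error bound with modulus $P^2$. Applied at $y=0$, it also gives $\|y(x)\|\le P^5$ on $X_0$. We may therefore add the constraint $\|y\|\le P^5$ to $X$ and apply (i) with $P^6$ in place of $P$. □

## 4 Lower estimate and examples

The construction rests on the following idea. Penalizing $\big|g-|u|\big|$ forces a choice $u=\pm g$, whose size is the gap $g>0$. A knapsack problem whose items are such choices leaves a much smaller gap, which serves as the size of a new choice. Each repetition gains a power of $\sigma$ and multiplies the number of variables only by a power of $\log(1/\sigma)$.

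Let $N$ be large and $2^{-N^{1/8}}\le\sigma\le N^{-35}$. Put
$$q=\lfloor\tfrac17\log_2(1/\sigma)\rfloor,\quad K=2^q,\quad\Delta=12q^2,\quad h=\Big\lfloor\frac{\log N}{2\log\Delta}\Big\rfloor,\quad M=\Delta^h,\quad W=M^6,\quad\rho_k=K^{-k}.$$
Then $h\ge2$, $\ N^{1/3}\le M\le N^{1/2}$, $\ K\ge N^4\ge M^8$ and $\sigma\le K^{-7}$.

We build a tree whose root has rank $h$. Nodes of rank $0$ or $1$ are leaves. A node $\alpha$ of rank $k\ge2$ has one *main child* $\alpha'$ of rank $k-1$, and $\Delta$ further children of rank $k-2$, called its *items*. By induction, the tree has at most $M$ nodes. The *chain* of an item, or of the root, is the path from it through main children down to a leaf. These chains partition the tree.

Choose the following random data independently.

- For each leaf $\alpha$ of rank $k$, the value $t_\alpha$ is uniform on $[\rho_k/2,\rho_k]$.
- For each item $j$, the number $\log_2\bar a_j$ is uniform on $[-3q,-1]$, and $U_j,U_j'$ are uniform on $[0,1]$.

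With $\omega=1/(4\Delta K^2)$, put $a_j=\bar a_j+\omega U_j$ and $\theta_j=\bar a_j-\omega U_j'$.

Each item $j$ carries a real variable $u_j$. Set $g_\alpha=t_\alpha$ at the leaves. At the other nodes set
$$g_\alpha=g_{\alpha'}-\sum_ja_ju_j^+,\qquad e_\alpha=g_{\alpha'}-\sum_j\theta_ju_j^+\ \ge\ g_\alpha,$$
where $j$ runs over the items of $\alpha$. Finally put
$$z_j=g_j-|u_j|,\qquad\psi_1=\sum_{\alpha\text{ not a leaf}}e_\alpha+K\sum_j|z_j|,\qquad\psi_2=\psi_1-Kg_{\rm root}.$$

We define a point $u^*$ from the leaves upward. At a leaf let $g^*_\alpha=t_\alpha$. At a node $\alpha$ of rank $k\ge2$ and for $\chi\in\{0,1\}^\Delta$, put
$$\hat g(\chi)=g^*_{\alpha'}-\sum_ja_jg_j^*\chi_j,\qquad\hat e(\chi)=g^*_{\alpha'}-\sum_j\theta_jg_j^*\chi_j,\qquad\Theta=\hat e+(W+1)\hat g^- .$$
Let $\chi^*$ minimize $\Theta$, and set $g_\alpha^*=\hat g(\chi^*)$ and $u_j^*=(2\chi_j^*-1)g_j^*$.

Leaves are called *good*. The node $\alpha$ is good if all its children are good and

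(a) $\Theta(\chi^*)\le\rho_k$;

(b) $|\hat g(\chi^*)|>\rho_k/W$;

(c) $\Theta(\chi)\ge\Theta(\chi^*)+\rho_k/W$ for all $\chi\ne\chi^*$.

Since $\hat e\ge\hat g$, conditions (a) and (b) exclude $\hat g(\chi^*)<0$. Hence every good node of rank $k$ satisfies

$$\rho_k/W<g_\alpha^*\le\rho_k.\tag{4.1}$$

**Lemma 4.1.** *The root is good with probability at least $1-3/M$.*

*Proof.* Consider a node $\alpha$ of rank $k\ge2$. Condition on the data that determine the values $g^*$ of its children, and assume that the children are good. The coefficients of the items of $\alpha$ remain random.

*Condition (a).* Divide $(\rho_k/8,\rho_{k-1}]$ into $2(q+3)$ intervals whose endpoints have ratio $\sqrt2$. By (4.1), each number $\bar a_jg_j^*$ falls into a given one of them with probability at least $1/(6q)$. So all of them are hit, except with probability at most $2(q+3)e^{-2q}\le1/K$.

In that case, every interval $(v/2,v]$ with $\rho_k/4\le v\le\rho_{k-1}$ contains some $\bar a_jg_j^*$. Start from $v=g^*_{\alpha'}-\rho_k/4$ and repeatedly subtract such a number until $v\le\rho_k/4$. The subtracted numbers strictly decrease, so no item is used twice. We obtain $\chi$ with
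$$g^*_{\alpha'}-\sum_j\bar a_jg_j^*\chi_j\in[\rho_k/4,\rho_k/2].$$
As $\omega\sum_jg_j^*\le\rho_k/4$, we have $\hat g(\chi)\ge0$ and $\Theta(\chi)\le\rho_k$. Thus (a) holds.

*Condition (b).* Put $Y=\sum_j\rho_{k-2}/g_j^*\ge1$. We claim that

$$\Pr\big(|\hat g(\chi^*)|\le\varepsilon\rho_k\big)\le8\Delta Y\varepsilon\qquad(0<\varepsilon\le1).\tag{4.2}$$

The proof is the loser gap argument of [2, 4]. Condition also on the $\bar a_j$ and $U_j'$. Then $\hat e$ is fixed, and almost surely injective. Write $L(\chi)=\sum_ja_jg_j^*\chi_j$ and $v=g^*_{\alpha'}-\varepsilon\rho_k>0$. Up to a null set, the event in (4.2) says that $L(\chi^*)\in(v,v+2\varepsilon\rho_k]$.

Let $\chi^0$ minimize $\hat e$ subject to $L\le v$. For each item $j$, let $\chi^j$ minimize $\hat e$ subject to $L\le v$ and $\chi_j=0$, and put
$$L_j=\min\{L(\chi)\mid\chi_j=1,\ \hat e(\chi)<\hat e(\chi^j)\},\qquad\min\emptyset=\infty .$$
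On the event in (4.2), we have $\hat e(\chi^*)<\hat e(\chi^0)$, and some $j$ has $\chi_j^*=1$ and $\chi_j^0=0$. For this $j$, we get $\chi^j=\chi^0$ and $v<L_j\le L(\chi^*)$.

The number $L_j-\omega g_j^*U_j$ does not depend on $U_j$. Hence $L_j\in(v,v+2\varepsilon\rho_k]$ has probability at most $2\varepsilon\rho_k/(\omega g_j^*)$. Summing over $j$ gives (4.2).

*Condition (c).* If (c) fails, then for some $j$ the minima of $\Theta$ over $\{\chi_j=1\}$ and $\{\chi_j=0\}$ differ by less than $\rho_k/W$. Their difference is $\omega g_j^*U_j'$ plus a term independent of $U_j'$. So (c) fails with probability at most $8\Delta Y/W$.

*Removing the conditioning.* Let $\Gamma_k=\mathbf E[\mathbf 1_{\{\alpha\text{ good}\}}(\rho_k/g_\alpha^*)^{1/2}]$ for a node $\alpha$ of rank $k$. By (4.2), the corresponding conditional expectation is at most
$$\int_0^\infty\min\{1,8\Delta Y/v^2\}\,dv=\sqrt{32\Delta Y}\le\sqrt{32\Delta}\,\sum_j(\rho_{k-2}/g_j^*)^{1/2}.$$
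Thus $\Gamma_k\le\Delta^2\Gamma_{k-2}$. Since $\Gamma_0,\Gamma_1\le2$, we get $\Gamma_k\le2\Delta^k$.

Now use $\min\{1,16\Delta Y/W\}\le4\sqrt{\Delta Y/W}$. The probability that the children of $\alpha$ are good while (b) or (c) fails is at most $4\Delta^{3/2}\Gamma_{k-2}/\sqrt W\le2/M^2$. A union bound over the nodes gives a failure probability of at most $M/K+2/M\le3/M$. □

**Lemma 4.2.** *If the root is good, then*

$$\max_{i=1,2}\big(\psi_i(u)-\psi_i(u^*)\big)\ge K^{-3}\|u-u^*\|_\infty\qquad\forall u.\tag{4.3}$$

*Proof.* Put $Z=\sum_j|z_j|+g_{\rm root}^-$ and $\Phi=\max\{\psi_1,\psi_2\}=\sum_\alpha e_\alpha+KZ$. The left side of (4.3) is at least $\Phi(u)-\Phi(u^*)$. At $u^*$ we have $Z=0$, and $e_\alpha=\Theta(\chi^*)$ at every node that is not a leaf.

Fix $u$. The first node of each chain has $g\ge-Z$, and $g$ does not decrease down a chain. Hence $e_\alpha\ge g_\alpha\ge-Z$ for all nodes that are not leaves.

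Let $\chi_j=1$ if $u_j>0$ and $\chi_j=0$ otherwise, so that $u_j^+=\chi_j(g_j-z_j)$. Let $k$ be the least rank of a node at which $\chi\ne\chi^*$, with $k=\infty$ if there is none. Let $Z_\alpha\le Z$ be the sum of $|z_j|$ over the items strictly below $\alpha$. Since $|a_j|,|\theta_j|\le1$, induction gives

$$|g_\alpha-\hat g(\chi)|\le Z_\alpha,\qquad|e_\alpha-\hat e(\chi)|\le Z_\alpha\qquad\text{for }2\le\operatorname{rank}\alpha\le k.\tag{4.4}$$

In particular, $|u_j-u_j^*|\le Z$ for the items of nodes of rank less than $k$. If $k=\infty$, then
$$\Phi(u)-\Phi(u^*)\ge(K-M)Z\ge\|u-u^*\|_\infty .$$

Let $k<\infty$. For the nodes in (4.4) we have $\hat g(\chi)\ge-2Z$, and so $e_\alpha\ge\Theta(\chi)-(2W+3)Z$. At least one of them gains $\rho_k/W$ by (c). Nodes of higher rank have $e_\alpha(u)\ge-Z$ and $e_\alpha(u^*)\le\rho_{k+1}$. Therefore

$$\Phi(u)-\Phi(u^*)\ge\frac{\rho_k}W-M\rho_{k+1}+\big(K-M(2W+3)\big)Z\ge\frac{\rho_k}{2W}+2Z.\tag{4.5}$$

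The chain of an item $j$ of rank at least $k-2$ contains a node of rank $k-2$ or $k-1$. So $g_j\le\rho_{k-2}+Z$, which gives $|u_j|\le\rho_{k-2}+2Z$, while $|u_j^*|\le\rho_{k-2}$. The other items satisfy $|u_j-u_j^*|\le Z$. Thus $\|u-u^*\|_\infty\le2K^2\rho_k+2Z$. Since $K\ge4W$, (4.5) implies (4.3). □

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $l\ge2$, let $N$ be sufficiently large in terms of $l$, and let $2^{-N^{1/8}}\le\sigma\le N^{-35}$. Then there is an instance of (MP-PVI), with at most $N$ variables and at most $N$ inequalities, such that:*

*(i) the objectives are linear with norm at most one, $X=[-2,2]^n\times\mathbb R^m$, $\|\bar b\|\le N$, and $F_2$ is strongly monotone with modulus $1/4$;*

*(ii) with probability at least $1-N^{-1/4}$, the number of active sets of Pareto solutions of the perturbed problem is at least*
$$(1/\sigma)^{\,cl\log N/\log\log(1/\sigma)}.$$

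*Proof.* **Step 1: many points satisfy (4.3).** Let $t_0$ be the leaf value at the end of the root's chain. It does not enter any $z_j$, and it changes $\psi_1,\psi_2$ only by constants. Call the remaining data *rich* if at least $K^{h-1}/4$ points $u^*$ satisfy (4.3), with entries in $[-1,1]\setminus\{0\}$ and with distinct sign vectors.

By Lemma 4.1 and Markov's inequality, with probability at least $1-6/M$ the root is good for a set of values $t_0$ of measure at least $\rho_1/4$. Each such value gives a point $u^*$ satisfying (4.3). The sign vector determines $u^*$ recursively through the equations $z_j=0$. Given $u^*$, the condition $0<g_{\rm root}\le\rho_h$ confines $t_0$ to an interval of length $\rho_h$. So at least $\rho_1/(4\rho_h)$ sign vectors occur, and the data are rich with probability at least $1-6/M$.

**Step 2: the variational inequality.** For each item $j$, introduce a parameter $x_j$ and two variables $y_j\ge p_j$ and $y_j'\ge p_j'$. The corresponding components of $F$ are
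$$\tfrac12(y_j-x_j)-r_j\qquad\text{and}\qquad\tfrac12(y_j'-\ell_j/M)-r_j',\qquad\text{where }\ \ell_j=x_j-2y_j-\sum_ia_iy_i .$$
The sum runs over the items of the nodes on the chain of $j$.

The rows have norm at most one. Moreover, $F_2=\frac12\begin{pmatrix}I&0\\E&I\end{pmatrix}$ with $\|E\|\le\sqrt{5M}/M\le1$, so $F_2$ is strongly monotone with modulus $1/4$. The nominal data are $p=p'=r=0$ and $r_j'=t_{(j)}/(2M)$, where $t_{(j)}$ is the leaf value at the end of the chain of $j$.

For arbitrary $p,p',r,r'$, put $u_j=x_j+2r_j-p_j$. The solution of the variational inequality is
$$y_j=p_j+u_j^+,\qquad y_j'=p_j'+z_j^+/M,\qquad\text{where }\ z_j=\ell_j+M(2r_j'-p_j').$$
This $z_j$ equals $g_j-|u_j|$ when $t_{(j)}$ is replaced by

$$\tilde t_{(j)}=M(2r_j'-p_j')-p_j-2r_j-\sum_ia_ip_i.\tag{4.6}$$

Substitute $u_j^+=y_j-p_j$ and $|z_j|=2M(y_j'-p_j')-z_j$ into $K^{-2}\psi_1$ and $K^{-2}\psi_2$. Up to constants, we obtain linear forms in $(x,y,y')$ that do not depend on $p,p',r,r'$. Their coefficients are at most $2M/K$ in absolute value, so their norms are at most one. These forms are the objectives.

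Take $\lfloor l/2\rfloor$ independent copies of the construction, each with its own pair of objectives. If $l$ is odd, repeat one objective. There are at most $2lM\le N$ inequalities, and fewer variables. This proves (i).

**Step 3: the perturbation.** By Chebyshev's inequality, all entries of the perturbation are at most $K^{-6}$ in absolute value, except with probability at most $(l+1)N/K^2$. Fix such a perturbation.

By (4.6), each leaf value is shifted by at most $K^{-5}$, and the shift does not depend on the leaf values. This changes the law of the data of one copy by at most $2MK^{-4}$ in total variation. Hence, with probability $1-O(l/M)$, the shifted data of all copies are rich.

In that case, choose one of the points of Step 1 in each copy, and let $w^*$ be the corresponding feasible point. Any other feasible point $w$ satisfies $\|w-w^*\|_\infty\le\|u-u^*\|_\infty$. By (4.3),
$$\max_k\big(f_k(w)-f_k(w^*)\big)\ge(K^{-5}-NK^{-6})\|u-u^*\|_\infty>0 .$$
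So $w^*$ is a Pareto solution. The constraint $y_j\ge p_j$ is active exactly when $u_j\le0$, so different choices have different active sets. Their number is at least
$$(K^{h-1}/4)^{\lfloor l/2\rfloor}\ge K^{hl/12}.$$
Since $K\ge\sigma^{-1/8}$ and $h\ge\log N/(6\log\log(1/\sigma))$, this is the bound in (ii).

The probability $1-O(l/M)\ge1-N^{-1/4}$ refers to the random instance and the perturbation together. By averaging, it is attained for some fixed instance. □

**Remark 4.4.** These instances satisfy Corollary 3.4(ii) with $P=1/\sigma$, so the two exponents agree up to a constant factor. The tangent cone and the directional normal cones of the complementarity set depend on a feasible point only through its active set. Corollary 3.4 therefore also bounds the number of different cone systems that directional conditions of the type in [13] meet along the Pareto set. The bound concerns the size of the solution set and does not give an algorithm for finding it.

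We close with two examples showing that the hypotheses of Theorem 3.3 are needed.

**Example 4.5 (Calmness).** Let $l=8$, let $n$ be large, and put $\sigma=n^{-10}$ and $\vartheta=\frac12-n^{-2}$. For $1\le k\le7$ and $1\le i\le n$, take variables $u_{ki}$ and $v_{kie}$ $(1\le e\le4i)$ in $[-2,2]$. Put $g_{ki}=t_{ki}-\sum_e\vartheta^ev_{kie}$, and impose
$$0\le v_{kie}\perp1-v_{kie}\ge0,\qquad0\le u_{ki}\perp g_{ki}-u_{ki}\ge0,\qquad\sum_{k,i}g_{ki}\le t_0,$$
with every row divided by $n$. Then $N=\Theta(n^2)$. The objectives are $\varphi_k=\sum_iu_{ki}$ for $k\le7$, and $\varphi_8=-\sum_{k\le7}\varphi_k$. Choose the $t_{ki}$ uniformly in $[0,1]$ and $t_0$ uniformly in $[-1,2]$, all independently.

With probability at least $1/2$, all entries of the perturbation are at most $n^{-9}$ in absolute value. Fix such a perturbation. After a translation of the variables, the numbers $t_{ki},t_0$ are shifted by $o(1)$, and $v_{kie}\in\{0,\lambda_{kie}\}$ with $|\lambda_{kie}-1|\le n^{-7}$.

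We have $(1+n^{-7})\vartheta/(1-\vartheta)\le1-n^{-7}$ and $(2\vartheta)^{4n}\to1$. So the $16^i$ values of $\sum_e\vartheta^ev_{kie}$ are at mutual distance at least $0.99\cdot16^{-i}$, and they lie in $[0,1-0.99\cdot16^{-i}]$. With probability at least $3/4$, the least nonnegative value of $g_{ki}$ therefore lies between $0.2\cdot16^{-i}$ and $0.98\cdot16^{-i}$.

Suppose that this holds for all $k,i$. With probability $0.3\cdot16^{-n}$, the number $t_0$ exceeds the sum of these least values by less than $0.9\cdot16^{-n}$. Then all $v_{kie}$ are forced, and the feasible set consists of the $2^{7n}$ points with $u_{ki}\in\{0,g_{ki}\}$.

If $i$ is the first level at which two of these points differ, then some $\varphi_k$ differs by at least $16^{-i}/8$. The eight differences sum to zero, so one of them is at least $16^{-i}/56$. This exceeds the effect of the perturbation, so all feasible points are Pareto solutions. By averaging, some fixed instance has
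$$\mathbf E\,\bar\nu\ge0.15\cdot16^{-n}(3/2)^{7n}\ge0.15\cdot1.06^n=2^{\Omega(\sqrt N)}.$$

**Example 4.6 (Convexity).** Let $X=[0,1]\times[-1,1]^N$, with the unpaired constraints $y_j\ge b_j$ and $\bar b=0$. Choose rationally independent $\alpha_j\in(0,1)$, and put
$$\varphi_{1,2}(x,y)=\pm x+\frac1{8N}\sum_j\big(y_j+3\,\mathbf d(y_j-\alpha_jx,\varepsilon\mathbb Z)\big).$$
Suppose that all entries of the perturbation are smaller than $1/(40N)$ in absolute value. The error bound then holds with modulus one.

Let $\pi_j$ be the fractional part of $(b_j-\alpha_jx)/\varepsilon$. For fixed $x$, the $j$th summand is minimized at $y_j=b_j$ if $\pi_j\in[0,\frac15]$, and at $y_j=b_j+\varepsilon(1-\pi_j)$ if $\pi_j\in[\frac35,\frac45]$. In both cases it grows by at least one fifth of the distance from the minimizer. If every $j$ is in one of these cases and $y$ is the minimizer, then every feasible $(\tilde x,\tilde y)$ satisfies
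$$\max_k\big(\varphi_k(\tilde x,\tilde y)-\varphi_k(x,y)\big)\ge\tfrac58|\tilde x-x|+\tfrac1{40N}\|\tilde y-y\|_1 .$$
So $(x,y)$ is a Pareto solution of the perturbed problem. By Kronecker's theorem, for small $\varepsilon$ all $2^N$ combinations of the two cases occur as $x$ runs through $[0,1]$, whatever $b$ is.

## 5 Conclusions

For convex objectives and affine variational inequality constraints, calmness with a polynomial modulus limits the smoothed number of Pareto active sets to a quasi-polynomial when the number of objectives is fixed. For $2^{-N^{1/8}}\le\sigma\le N^{-35}$, strongly monotone linear problems show that the exponent has the right order. A constraint qualification used to derive local optimality conditions thus also controls, through its modulus, the global size of the Pareto set.

Three questions are not settled here: the order of growth for $\sigma>N^{-35}$, the case of smooth nonlinear $F$, and whether a subexponential bound holds with high probability without calmness. Example 4.5 rules out a quasi-polynomial bound only in expectation.
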